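# Combinatorial Logistic Bandits with a Parameter Oracle: The Price of Exploring Inside the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for combinatorial logistic bandits (CLogB) give their offline oracle a vector of upper confidence bounds, which in general is not the mean vector of any parameter. We ask whether leaving the model in this way is necessary. Suppose the learner reaches the action set only by asking which action is best for a given parameter, and may ask $N$ times per round. For features of dimension $d$ and actions that trigger at most $K\ge2$ base arms, we show that the minimax regret is
$$\tilde\Theta\big(\sqrt T+T(NT)^{-2/q}\big),\qquad q=\min\{K-1,\,d\},$$
up to factors polynomial in the problem parameters. With one call per round, $\sqrt T$ regret is therefore attainable exactly when $K\le5$ or $d\le4$. The same formula gives the worst-case regret exponent of Gaussian Thompson sampling.

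The lower bound needs only linear rewards and fixed features. Our algorithm, SkelCLog, matches it under general smooth rewards, probabilistic triggering and adversarial features, by sampling low-dimensional faces of a confidence polytope. For fixed features the upper bound extends to approximation oracles. Finally, learning can be NP-hard even when the offline problem is easy for every parameter.

## 1 Introduction

In a combinatorial multi-armed bandit, each action involves several base arms, and an offline oracle handles optimization over the large action set [19]. Contextual models describe the $m$ base arms through a $d$-dimensional parameter, so that regret need not grow with $m$ [14]. For binary outcomes, Liu, Dai, Wang, Hajiesmaili and Lui [13] introduced combinatorial logistic bandits. Their VA-CLogUCB algorithm has leading regret $\tilde O(B_vd\sqrt T)$, where $B_v$ is a smoothness coefficient.

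Although the model has $d$ degrees of freedom, the oracle in [13] must accept every vector in $[0,1]^m$, because each arm receives its own exploration bonus. There are several reasons to prefer queries that stay inside the model. Thompson sampling, perturbed-history methods and ensembles all choose one parameter and act optimally for it. A retrieval index accepts a $d$-dimensional query, whereas writing down $m$ bonuses takes time linear in $m$. The offline problem may also be tractable only for mean vectors that the model generates.

In both parents of CLogB, one parameter query per round gives $\sqrt T$ regret. This is known for single-arm logistic bandits [2, 11] and for linear semi-bandits [18]. We ask what happens when the two are combined:

*What regret is achievable in CLogB if the oracle can only be asked about **parameters of the model**?*

### 1.1 Our Contributions

We determine the optimal dependence on both the horizon $T$ and the number $N$ of calls per round.

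**Table 1.** Summary of results, with $q=\min\{K-1,d\}\ge1$. Logarithms and factors free of $N$ and $T$ are omitted.

| Result | Oracle input | Accuracy | Features | Regret |
|---|---|---|---|---|
| VA-CLogUCB [13] | any mean vector | approximate | time-varying | $\sqrt T$ |
| SkelCLog (Theorem 1) | parameter | exact | time-varying | $\sqrt T+T(NT)^{-2/q}$ |
| Thompson sampling (Theorem 2) | parameter | exact | time-varying | $\sqrt T+T^{1-2/q}$ |
| SkelCLog-TI (Theorem 3) | parameter | approximate | fixed | $\sqrt T+T(NT)^{-2/q}$ |
| Lower bound (Theorem 4) | parameter | exact | fixed | $T(NT)^{-2/q}$ |

First, we give an algorithm whose regret has only polynomial factors in $d$ and $K$. A random parameter can be optimistic with vanishing probability here, so the usual analysis of randomized exploration fails. We replace it with a descent argument that repeatedly exchanges the optimal action for a flatter action of almost the same value.

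Second, we apply this argument to Gaussian Thompson sampling. Together with our lower bound, it shows that the worst-case regret exponent is exactly $\max\{1/2,\,1-2/q\}$.

Third, we prove the matching lower bound. A weighted sum of $K$ sigmoids can have a strict global maximum in $K-1$ dimensions, and the optimal action can be visible only near that maximum. The same construction gives NP-hardness for explicitly described action sets.

**Notations.** We write $\ell(x)=(1+e^{-x})^{-1}$, applied coordinatewise to vectors, and $\dot\ell,\ddot\ell$ for its derivatives. Also $\|x\|_W^2=x^\top Wx$. The notation $\tilde O$ hides polynomials in $\log(mdKT)$ and in the norm bound $L$ below. We assume $T\ge2$.

## 2 Problem Setting

### 2.1 Combinatorial Logistic Bandits with a Parameter Oracle

**Base arms.** In round $t$, the environment reveals features $\phi_t(i)\in\mathbb R^d$ for $i\in[m]$, possibly depending on the past. Put $\mu_t(\theta)=(\ell(\theta^\top\phi_t(i)))_{i\in[m]}$. The outcomes $X_{t,i}$ are independent Bernoulli variables with mean vector $\mu_t(\theta^*)$, where $\theta^*$ is unknown.

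**Actions and feedback.** The learner plays $S_t$ from a finite set $\mathcal S$ and observes the outcomes of a triggered set $\tau_t$. Triggering is sequential: whether to stop, and which new arm to reveal next, depend only on the action, the outcomes already revealed in the round, and independent randomness. All four applications in [13] have this form. Let $p_i^{\mu,S}$ be the probability that $S$ triggers $i$ under mean vector $\mu$. For each $S$, at most $K$ of these probabilities are positive.

**Reward function.** The expected reward $r(S;\mu)=\mathbb E[R(S,X,\tau)]$ is nonnegative. Given an action, the learner can evaluate $r(S;\mu)$ and $p_i^{\mu,S}$. When the round is understood, we write
$$\phi_i=\phi_t(i),\qquad f_S(\theta)=r(S;\mu_t(\theta)),\qquad f^*=f_{S^*}(\theta^*)=\max_Sf_S(\theta^*).$$

**Parameter oracle and regret.** On input $\theta\in\mathbb R^d$, a *parameter oracle* returns an action $S$ with $f_S(\theta)\ge\alpha\max_{S'}f_{S'}(\theta)$. It is *exact* if $\alpha=1$. The oracle is the learner's only access to $\mathcal S$, so the learner plays actions that the oracle has returned. The regret is
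$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\alpha f^*-f_{S_t}(\theta^*)\big).$$

### 2.2 Key Assumptions and Conditions

Assumption 1 and Conditions 1 and 2 are as in [13], with triggering exponent one.

**Assumption 1.** Features have norm at most 1. For known $L$ and $\kappa$, we have $\|\theta^*\|_2\le L$ and $v_i:=\dot\ell(\theta^{*\top}\phi_i)\ge1/\kappa$.

**Condition 1 (Monotonicity).** Each $r(S;\cdot)$ is nondecreasing in every coordinate.

**Condition 2 (TPVM smoothness).** For $\mu,\mu'\in(0,1)^m$ and $\zeta,\eta\in[-1,1]^m$ with $\mu'=\mu+\zeta+\eta$,
$$|r(S;\mu')-r(S;\mu)|\le B_v\sqrt{\sum_i\frac{p_i^{\mu,S}\zeta_i^2}{\mu_i(1-\mu_i)}}+B_1\sum_ip_i^{\mu,S}|\eta_i|.$$

The case $\zeta=0$ is the 1-norm TPM condition, which conversely implies Condition 2 with $B_v=B_1\sqrt K/2$.

**Condition 3 (Convex rank $n$).** For each $S$, the map $x\mapsto r(S;\ell(x))$ is a coordinatewise nondecreasing function of $n$ convex functions $c_1,\dots,c_n:\mathbb R^m\to\mathbb R$.

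**Remark 1.** Condition 3 always holds with $n=K$: take the logits of the arms that $S$ can trigger. It serves only to sharpen the bounds for particular rewards. From now on,
$$q=\min\{n-1,d\},\qquad \bar q=\max\{q,2\}.$$

## 3 Representative Applications

**Online learning to rank.** The cascade reward is $1-e^{-c(x)}$ with $c(x)=\sum_{i\in S}\log(1+e^{x_i})$. Thus $q=0$ for every list length. An exact parameter oracle is a top-$K$ inner product search.

**Online content delivery.** In probabilistic maximum coverage with user set $V$, each user contributes one sigmoid times one cascade term. Thus $q\le2|V|-1$, however many servers are selected.

**Weighted selection.** For $r(S;\mu)=\sum_{i\in S}w_i\mu_i$ with known weights $w_i\ge0$, Section 6 shows that $q=\min\{K-1,d\}$ cannot be improved.

## 4 SkelCLog Algorithm and Regret Analysis with an Exact Oracle

### 4.1 Maximum Likelihood Estimation and Confidence Region

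Set
$$\lambda=2d\log\big(2T(1+KT)\big),\quad c=L+\tfrac32,\quad \beta=c(c^2+2)\sqrt\lambda,\quad \xi=2\sqrt{\log(2mdT)}.$$
Let $\hat\theta_t$ minimize, over $\mathbb R^d$, the logistic loss of all past observations plus $\frac\lambda2\|\theta\|_2^2$.

The algorithm maintains a matrix $W_t$, and occasionally copies $(\hat\theta_t,W_t)$ into $(\bar\theta,\bar W)$. In each round, define
$$\sigma_i=\beta\|\phi_i\|_{\bar W^{-1}},\qquad \rho_i=2\xi\sigma_i,\qquad \underline v_i=\max\{1/\kappa,\ e^{-\sigma_i}\dot\ell(\bar\theta^\top\phi_i)\},$$
$$\mathcal B=\{\theta:\ |\phi_i^\top(\theta-\bar\theta)|\le\rho_i/2\text{ for all }i\}.$$

**Lemma 1 (Confidence region).** *With probability at least $1-1/T$, every round satisfies $\|\bar\theta-\theta^*\|_{\bar W}\le\beta$. In any round where this inequality holds, $\theta^*\in\mathcal B$ and $\underline v_i\le v_i\le e^{2\sigma_i}\underline v_i$ for all $i$.*

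### 4.2 Curvature and Skeleton Sampling

Define the uncertainty and the curvature bound of an action by
$$U(S,\theta)=\sum_ip_i^{\mu_t(\theta),S}\rho_i^2,\qquad \omega(S)=KB_1\sup_{\theta\in\mathcal B}U(S,\theta).$$
Since $\bar W\succeq\lambda I$, we have $U\le\bar U:=4K\xi^2\beta^2/\lambda$ and $\omega\le\bar\omega:=KB_1\bar U=\tilde O(B_1K^2)$. Put $A=2+\bar U/4=\tilde O(K)$. The next lemma says that a reward can be strongly curved only if its action is informative.

**Lemma 2 (Curvature).** *Let $\theta,\theta'\in\mathcal B$. Then $U(S,\theta)\le A\,U(S,\theta')$. If also $|\phi_i^\top(\theta'-\theta)|\le u\rho_i$ for all $i$, then*
$$f_S(\theta')\ge f_S(\theta)+\nabla f_S(\theta)^\top(\theta'-\theta)-u^2\omega(S).$$

For a uniformly random orthonormal basis $o_1,\dots,o_d$, let $P$ be the polytope with the $2d$ vertices $\bar\theta\pm\sqrt d\,\beta\bar W^{-1/2}o_j$. It contains the ellipsoid of Lemma 1. The *skeleton distribution* on $P$ is sampled in three steps:

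1. Set $j=0$ with probability $1/2$. Otherwise draw $j$ uniformly from $\{0,\dots,q\}$.
2. Draw $j+1$ vertices independently and uniformly.
3. Return their convex combination, with weights uniform on the simplex.

Call a round *regular* if $\|\bar\theta-\theta^*\|_{\bar W}\le\beta$ and $P\subseteq\mathcal B$.

Let $J=\lceil\log_2T\rceil$. A distribution $\nu$ on $\mathcal B$ is *$(D,D_0)$-spread* if there are sets $P_0,\dots,P_{J+1}\subseteq\mathcal B$, with $\theta^*\in P_0$, such that
$$\nu\{\theta\in P_{k+1}:\ f_S(\theta)\ge f_S(\theta_0)-u^2\omega(S)\}\ \ge\ u^q/D\tag{1}$$
for all $S$, $k\le J$, $\theta_0\in P_k$ and $u\in(0,1]$, and the left side is at least $1/D_0$ when $u=1$.

**Lemma 3 (Skeleton sampling).** *With probability at least $1-2/T$, all rounds are regular. In a regular round, the skeleton distribution is $(D,D_0)$-spread with $D=2(q+1)(2d)^{q+1}$ and $D_0=4d$.*

Lemmas 1–3 are proved in Appendix B.

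### 4.3 SkelCLog Algorithm and Regret Bound

> **Algorithm 1: SkelCLog.** Set $W_1=\lambda I$. For $t=1,\dots,T$:
> 1. If $t=1$ or $\det W_t>2\det\bar W$, start a new *epoch* and set $(\bar\theta,\bar W)=(\hat\theta_t,W_t)$.
> 2. Form $P$ from a fresh random basis.
> 3. Draw $\theta^1,\dots,\theta^N$ independently from the skeleton distribution. Let $S^j$ be the oracle's answer to $\theta^j$.
> 4. With probability $1/2$, play the *best* candidate, which maximizes $f_{S^j}(\theta^j)$. Otherwise play the *widest* candidate, which maximizes $U(S^j,\bar\theta)$.
> 5. Observe the feedback and set $W_{t+1}=W_t+\sum_{i\in\tau_t}\underline v_i\phi_i\phi_i^\top$.

The algorithm reads only the features of arms that its candidates can trigger, and it needs no nonconvex projection. Let $\mathbb E_t$ denote expectation given the past, the current features and $P$.

**Lemma 4 (Descent to a flat action).** *Consider a regular round with an exact oracle and a $(D,D_0)$-spread query distribution. Let*
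$$\chi=\mathbb E_t\max_{j\le N}\omega(S^j),\qquad \epsilon=4\chi+\frac{\bar\omega}T+\bar\omega\Big(\frac{4D\chi}{N\bar\omega}\Big)^{2/\bar q}.$$
*There exist $k\le J$, $\theta_0\in P_k$ and an action $S$ with $\omega(S)\le\epsilon$ and $f_S(\theta_0)\ge f^*-J\epsilon$.*

**Theorem 1.** *Under Assumption 1 and Conditions 1–3, SkelCLog with an exact parameter oracle satisfies*
$$\mathrm{Reg}(T)=\tilde O\left(B_vd\sqrt{\Big(1+\frac dN\Big)T}+B_1K^2d^3\,T\Big(\frac{\kappa K^2d^2}{NT}\Big)^{2/\bar q}+B_1\kappa K^4d^3\right).$$

**Discussion.** The middle term depends on the total number of calls $NT$, even though the features may change in every round. For $N\ge d$, the first term matches the leading term of VA-CLogUCB. In learning to rank, where $B_v=1$ [13] and $q=0$, this gives leading regret $\tilde O(d\sqrt T)$ from $d$ inner product searches per round.

*Proof idea.* Near its own best parameter, an action is almost as valuable as at that parameter, so an exact oracle answers there with something at least as valuable. If all such answers were strongly curved, the learner would often play informative actions. Otherwise one answer has half the curvature, and we repeat the argument with it. After $J$ steps we reach an almost affine reward, for which a random vertex is often nearly optimistic. The proof is in Appendix C.

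### 4.4 Regret Bound for Thompson Sampling

By *Gaussian Thompson sampling* we mean Algorithm 1 with $N=1$ and with the query drawn from $\mathcal N(\bar\theta,\beta^2\bar W^{-1})$.

**Theorem 2.** *Under the hypotheses of Theorem 1, Gaussian Thompson sampling satisfies*
$$\mathrm{Reg}(T)\le C\,(\log mT)^{O(d)}\big(\sqrt T+T^{1-2/\bar q}\big),$$
*where $C$ depends only on $d,K,L,\kappa,B_1,B_v$.*

**Discussion.** The Gaussian is also spread, so it attains the same exponent as SkelCLog. Our constants for it are exponential in $d$ or worse, whereas skeleton sampling keeps them polynomial.

## 5 Approximation Oracles with Time-Invariant Features

The descent in Lemma 4 would lose a factor $\alpha$ at every step. When the features are fixed, the learner can reuse earlier answers instead. SkelCLog-TI changes only Step 4: among all query–answer pairs $(\theta,S)$ of the current epoch, it plays the action with the largest $f_S(\theta)$.

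**Theorem 3.** *Under Assumption 1 and Conditions 1–3, with time-invariant features and any $\alpha\in(0,1]$, SkelCLog-TI satisfies*
$$\mathrm{Reg}(T)=\tilde O\left(B_vd\sqrt T+B_1K^2d^3\,T\Big(\frac d{NT}\Big)^{2/\bar q}+B_1\kappa K^2d^2\right).$$

*Proof idea.* After $k$ rounds of an epoch, one of its $Nk$ queries values $S^*$ at no less than $f^*-\tilde O((Nk)^{-2/\bar q})$, up to polynomial factors. There are only $\tilde O(d)$ epochs. The proof is in Appendix C.

## 6 Lower Bounds

For an integer $q\ge1$, put $s=2\log(32q)$, $\gamma=\dot\ell(s)$ and $w=2q\dot\ell(s)/\dot\ell(s/2)$. For $y\in\mathbb R^q$ with coordinate average $\bar y$, define
$$\psi_q(y)=\sum_{j=1}^q\ell(y_j)+w\,\ell(-\bar y/2).$$

**Lemma 5 (A peak from $q+1$ sigmoids).** *We have $w\le1/4$, $\gamma\ge2^{-12}q^{-2}$ and $q\le\psi_q(s\mathbf 1)\le q+1/8$. For every $y\in\mathbb R^q$,*
$$\psi_q(s\mathbf 1)-\psi_q(y)\ge\frac\gamma{64}\min\{1,\|y-s\mathbf 1\|_\infty\}^2.$$

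The instances below have fixed features, semi-bandit feedback, an exact oracle, and reward $\sum_{i\in S}w_i\mu_i$ with known weights in $[0,2]$.

**Theorem 4.** *Let $K\ge2$ and $q=\min\{K-1,d\}$. Consider any learner that makes at most $Q\ge1$ oracle calls in total, at arbitrary times and arbitrary points of $\mathbb R^d$.*

*(a) On some instance with $L=O(\sqrt q\log 2q)$ and $\kappa=O(q^4)$,*
$$\mathrm{Reg}(T)\ge2^{-23}q^{-2}\,TQ^{-2/q}.$$

*(b) If $K\ge2d$, then on some instance with $L=O(\sqrt d)$, $\kappa=O(1)$ and $m=O(dQ^{1/d})$,*
$$\mathrm{Reg}(T)\ge2^{-23}\,TQ^{-2/d}.$$

**Discussion.** Take $Q=NT$ and add the usual two-armed $\Omega(\sqrt T)$ bound [12]. Theorems 1–3 are then tight in $N$ and $T$ up to logarithms, provided $L$ and $\kappa$ are large enough to admit these instances.

In particular, $\sqrt T$ regret requires about $T^{q/4}$ parameter queries, while one unrestricted query per round suffices [13]. This applies to every implementation of joint optimism through a parameter oracle, and so justifies the choice of arm-wise bonuses in [13, Section 4.2]. Part (b) also shows that regret is linear whenever $Q\le2^d$.

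The obstruction remains when the action set is given explicitly.

**Theorem 5.** *Each CNF formula $\mathcal C$ specifies a CLogB problem whose exact parameter oracle needs only rounding, one evaluation of $\mathcal C$ and one comparison of rewards. Suppose a learner that is given $\mathcal C$ runs in time $\mathrm{poly}(|\mathcal C|,T)$ and has regret at most $\mathrm{poly}(|\mathcal C|)\,T^{1-\delta}$ on these problems, for some fixed $\delta>0$. Then $\mathrm{NP}=\mathrm{RP}$.*

The results of this section are proved in Appendix D.

## 7 Conclusion

Restricting a CLogB learner to parameter queries adds a term of order $T(NT)^{-2/q}$ to the minimax regret. We have not optimized the polynomial factors in $d$, $K$ and $\kappa$. The optimal rate remains open when the oracle is approximate and the features also vary over time.

# Appendix

Appendix A discusses related work. Appendix B proves Lemmas 1–3, Appendix C the regret upper bounds, and Appendix D the lower bounds.

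## A Extended Related Works

**Randomized exploration.** The closest work is by Takemura and Ito [18]. They compare one shared parameter sample with a separate sample per arm in linear semi-bandits, and prove $\sqrt T$ regret for both. Guarantees for nonlinear combinatorial models use scores that no single parameter generates. Examples are arm-wise maxima of several samples [9] and user-wise perturbations added outside the link [17]. Thompson sampling is known to be poor in other models [20, 21]. Our lower bound covers every algorithm with a parameter oracle.

**Oracle use.** Kim, Vojnović and Oh [10] reduce the number of calls in non-contextual semi-bandits to doubly logarithmic in $T$. Qin and Zhang [16] treat general function classes, and Choi, Lee and Oh [5] sharpen the dependence on $K$ for contextual cascades. These methods optimize arm-wise scores that are not restricted to the model. Brukhim et al. [4] show by a SAT reduction that bandit learning can be hard for a specially built class that supports efficient offline operations. Theorem 5 gives such a separation within CLogB.

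**Borrowed techniques.** The cross-polytope confidence set is from [6] and determinant doubling is from [1]. The self-concordance argument and lower variance weights follow [7, 13]. Comparing the played action with a good action of small width follows [3]. The Hellinger change of measure is as in [8], and hiding a peak on a grid is classical [15]. To our knowledge, skeleton sampling, the descent lemma and the resulting rate are new.

## B Confidence Region, Curvature and Sampling

We repeatedly use $|\ddot\ell|\le\dot\ell\le1/4$ and its consequence $\dot\ell(x)\le e^{|x-y|}\dot\ell(y)$.

### B.1 Proof of Lemma 1

We use the following result.

**Proposition ([7], Theorem 1).** *Let $x_k$ be predictable vectors of norm at most 1, and let $\varepsilon_k\in[-1,1]$ be martingale differences with conditional variances $V_k$. Put $Z=\sum\varepsilon_kx_k$ and $H=\lambda I+\sum V_kx_kx_k^\top$. With probability at least $1-\delta$, all partial sums satisfy*
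$$\|Z\|_{H^{-1}}\le\frac{\sqrt\lambda}2+\frac2{\sqrt\lambda}\log\frac{2^d\det(H)^{1/2}}{\lambda^{d/2}\,\delta}.$$

List the observations in the order they are revealed, padding each round to length $K$ with zeros. Sequential triggering makes the feature vectors predictable. Let $Z_t,H_t$ be the sums before round $t$, with the centered outcomes as martingale differences. Since $\det H_t\le\lambda^d(1+KT)^d$, taking $\delta=1/T$ gives $\|Z_t\|_{H_t^{-1}}\le\frac32\sqrt\lambda$ for all $t$. Assume this event.

Put $\Delta=\hat\theta_t-\theta^*$. The optimality condition for $\hat\theta_t$ reads $G\Delta=Z_t-\lambda\theta^*$, where
$$G=\lambda I+\sum\Big(\int_0^1\dot\ell\big(\phi^\top(\theta^*+x\Delta)\big)\,dx\Big)\phi\phi^\top$$
and the sum is over past observations. Since $\int_0^1e^{-xh}dx\ge1/(1+h)$ for $h\ge0$, we have $G\succeq H_t/(1+\|\Delta\|_2)$. Also $\|G\Delta\|_{H_t^{-1}}\le c\sqrt\lambda$, so $\Delta^\top G\Delta\le c\sqrt\lambda\,\|\Delta\|_{H_t}$. Therefore
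$$\|\Delta\|_{H_t}\le(1+\|\Delta\|_2)\,c\sqrt\lambda,\qquad \lambda\|\Delta\|_2^2\le\Delta^\top G\Delta\le(1+\|\Delta\|_2)\,c^2\lambda.$$
The second inequality gives $\|\Delta\|_2\le c^2+1$. The first then gives $\|\Delta\|_{H_t}\le\beta$.

If $\|\bar\theta-\theta^*\|_{\bar W}\le\beta$, then $|\phi_i^\top(\bar\theta-\theta^*)|\le\sigma_i$. This proves the second sentence of the lemma. The first follows by induction on $t$. If $W_{t'}\preceq H_{t'}$ for all $t'\le t$, then $\|\bar\theta-\theta^*\|_{\bar W}\le\beta$ in round $t$. Hence $\underline v_i\le v_i$, and so $W_{t+1}\preceq H_{t+1}$. ∎

### B.2 Proof of Lemma 2

Let $\pi,\pi'$ be the laws of the ordered feedback of $S$ under $\theta,\theta'$. We have $\mathrm{kl}(\ell(x),\ell(y))\le(x-y)^2/8$, so the chain rule for sequential triggering gives
$$\sum\big(\sqrt\pi-\sqrt{\pi'}\big)^2\le\mathrm{KL}(\pi'\,\|\,\pi)\le U(S,\theta')/8.$$
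Multiply the pointwise inequality $\pi\le2\pi'+2(\sqrt\pi-\sqrt{\pi'})^2$ by $\sum_{i\in\tau}\rho_i^2$, which is at most $\bar U$, and sum. This gives $U(S,\theta)\le(2+\bar U/4)\,U(S,\theta')$.

For the second claim, let $F(x)=r(S;\mu)$ with $\mu=\ell(x)$, and let subscripts denote derivatives in $x$. Conditions 1 and 2 give
$$0\le F_i=\mu_i(1-\mu_i)\,\partial_ir\le B_1p_i^{\mu,S}/4.$$

By independence of the outcomes, $r$ is affine in each coordinate. Thus $F_{ii}=(1-2\mu_i)F_i$. For $j\ne i$, write $\partial_ir=\mu_jr_1+(1-\mu_j)r_0$, where $r_0,r_1\ge0$ do not depend on $\mu_j$. Then
$$\mu_j(1-\mu_j)|r_1-r_0|\le\partial_ir,$$
so $|F_{ij}|\le F_i$. By symmetry, $|F_{ij}|\le\sqrt{F_iF_j}$ for all $i,j$. At most $K$ of the $F_i$ are nonzero, so
$$|h^\top\nabla^2F\,h|\le K\sum_iF_ih_i^2\le\frac{KB_1}4\sum_ip_i^{\mu,S}h_i^2.$$
Apply Taylor's theorem with $h_i=\phi_i^\top(\theta'-\theta)$ on the segment from $\theta$ to $\theta'$, which lies in $\mathcal B$. ∎

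### B.3 Proof of Lemma 3

For a fixed unit vector $x$ and a uniform unit vector $o$, the spherical cap bound gives $\Pr(\sqrt d\,|o^\top x|>\xi)\le2e^{-\xi^2/2}$. A union bound over arms and basis vectors shows that $P\subseteq\mathcal B$ fails with probability at most $T^{-2}$ in each round. With Lemma 1, this proves the first claim.

In a regular round, take every $P_k$ equal to $P$, and fix $S$.

*Some maximizer is a combination of at most $q+1$ vertices.* Let $\theta'$ maximize $f_S$ on $P$. Regard $c_1,\dots,c_n$ as convex functions of $\theta$, with subgradients $g_1,\dots,g_n$ at $\theta'$. Every $\theta\in P$ with $g_k^\top(\theta-\theta')\ge0$ for all $k$ is also a maximizer.

Consider the linear program that maximizes $g_n^\top\theta$ over convex combinations $\theta$ of the vertices, subject to $g_k^\top\theta=g_k^\top\theta'$ for $k<n$. It has $n$ equality constraints, including normalization of the weights. A basic optimal solution therefore uses at most $n$ vertices, and it maximizes $f_S$ because $\theta'$ is feasible. Carathéodory's theorem also bounds the number of vertices needed by $d+1$.

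*A neighborhood of this maximizer is good.* Write the maximizer as $\theta^\circ=\sum_{k=0}^ja_kz_k$, with $j\le q$, vertices $z_k$ and all $a_k>0$. The numbers $\nabla f_S(\theta^\circ)^\top(z_k-\theta^\circ)$ are nonpositive and have weighted average zero, so they all vanish.

By Lemma 2, every point $(1-u)\theta^\circ+u\theta$ with $\theta\in\mathrm{conv}\{z_0,\dots,z_j\}$ has value at least $\max_Pf_S-u^2\omega(S)$. The weights of these points fill a fraction $u^j\ge u^q$ of the simplex. The sampler picks $j$ and this tuple of vertices with probability at least $1/D$, which proves (1).

For $u=1$ the vertex $z_0$ qualifies, and it is drawn with probability at least $1/(4d)$. ∎

## C Regret Upper Bounds

### C.1 Widths and Their Sums

Call arm $i$ *narrow* if $\rho_i\le K^{-1/2}$. Define
$$a(S)=5B_v\Big(\sum_{i\text{ narrow}}p_i^{\mu_t(\theta^*),S}\,\underline v_i\rho_i^2\Big)^{1/2},\qquad b(S)=KB_1U(S,\theta^*),$$
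and put $\Gamma=8\xi^2\beta^2\lambda=\tilde O(d^2)$.

**Lemma 6.** *In a regular round, $|f_S(\theta)-f_S(\theta^*)|\le a(S)+b(S)$ for all $S$ and all $\theta\in\mathcal B$. However the actions are chosen, there are at most $1+\lambda$ epochs, and*
$$\mathbb E\sum_ta(S_t)^2\le25B_v^2\Gamma,\qquad \mathbb E\sum_tb(S_t)\le B_1\kappa K^2\Gamma.$$

*Proof.* Apply Condition 2 at $\mu_t(\theta^*)$. Put the change in mean of each narrow arm into $\zeta$, and the other changes into $\eta$. For a narrow arm, $|\zeta_i|\le ev_i\rho_i$ and $v_i\le e\underline v_i$, so $\zeta_i^2/v_i\le25\,\underline v_i\rho_i^2$. For any other arm, $|\eta_i|\le1\le K\rho_i^2$. This proves the first claim.

Let $y_t=\sum_{i\in\tau_t}\underline v_i\|\phi_i\|_{W_t^{-1}}^2$, so that $y_t\le K$. Since $\det W_{t+1}\ge(1+y_t)\det W_t$,
$$\sum_t\min\{1,y_t\}\le2\log\frac{\det W_{T+1}}{\lambda^d}\le2d\log(1+KT)\le\lambda.$$
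The same determinant bound limits the number of epochs to $1+\lambda$.

After Step 1, we have $\bar W\preceq W_t$ and $\det W_t\le2\det\bar W$, so $W_t\preceq2\bar W$. Hence
$$\sum_{i\in\tau_t}\underline v_i\rho_i^2\le8\xi^2\beta^2y_t.$$
The narrow arms contribute at most 1 to the left side, so they contribute at most $8\xi^2\beta^2\min\{1,y_t\}$. Also $\underline v_i\ge1/\kappa$ gives $\sum_{i\in\tau_t}\rho_i^2\le8\kappa K\xi^2\beta^2\min\{1,y_t\}$. Sum over $t$ and take expectations. ∎

We use two further facts.

- Each $f_S$ varies by at most $B_1K$. Thus any oracle answer for the current features has regret at most $2B_1K$.
- If a set has $\nu$-measure $p$, then $N$ independent queries hit it with probability at least $1-e^{-Np}\ge(1+1/(Np))^{-1}$.

### C.2 Proof of Lemma 4

Start with $k=0$ and $(S,\theta_0)=(S^*,\theta^*)$. Stop if $\omega(S)\le\epsilon$.

Otherwise apply (1) with $u=\sqrt{\epsilon/\omega(S)}$. The set in (1) has measure $p\ge u^{\bar q}/D$. Conditional on some query hitting this set, the mean of $\max_j\omega(S^j)$ is at most $\chi(1+1/(Np))$. So the set contains a point $\theta'$ with an oracle answer $S'$ such that
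$$\omega(S')\le\chi+\frac{D\chi}N\Big(\frac{\omega(S)}\epsilon\Big)^{\bar q/2}\le\frac\epsilon4+\frac{\bar\omega}4\Big(\frac{\omega(S)}{\bar\omega}\Big)^{\bar q/2}\le\frac{\omega(S)}2.$$
The second inequality uses the definition of $\epsilon$. The third uses $\epsilon<\omega(S)\le\bar\omega$ and $\bar q\ge2$.

Since the oracle is exact,
$$f_{S'}(\theta')\ge f_S(\theta')\ge f_S(\theta_0)-\epsilon.$$
Replace $(S,\theta_0,k)$ by $(S',\theta',k+1)$ and repeat. Since $2^{-J}\bar\omega\le\bar\omega/T\le\epsilon$, the process stops after at most $J$ replacements. ∎

### C.3 Proof of Theorem 1

Consider a regular round with any $(D,D_0)$-spread distribution. Put $\Lambda=1+D_0/N$ and
$$\delta_t=\sqrt{2\Lambda\,\mathbb E_t[a(S_t)^2]}+2\Lambda\,\mathbb E_t[b(S_t)].$$

*A good action of small width exists.* Apply the case $u=1$ of (1) to the pair from Lemma 4. With probability at least $1/\Lambda$, the best candidate has value at least $f^*-(J+1)\epsilon$ at its own query. The best candidate is played with probability at least $1/2$, so its mean of $a+b$ conditional on this event is at most $\delta_t$.

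Hence there is an action $S'$ with $a(S')+b(S')\le\delta_t$ whose value is at least $f^*-(J+1)\epsilon$ somewhere in $\mathcal B$. By Lemma 6,
$$f_{S'}(\theta)\ge f^*-(J+1)\epsilon-2\delta_t\qquad\text{for every }\theta\in\mathcal B.$$

*Regret in one round.* The played action is optimal for its own query, which lies in $\mathcal B$. Comparing it with $S'$ there and applying Lemma 6 again gives
$$\mathbb E_t[f^*-f_{S_t}(\theta^*)]\le(J+1)\epsilon+3\delta_t.\tag{2}$$

*Summation.* Lemma 2, applied twice, gives $\max_j\omega(S^j)\le A^2\,b(S^{\rm widest})$. Thus $\chi\le2A^2\,\mathbb E_t[b(S_t)]$. Let $Y$ be the expected sum of $\chi$ over regular rounds. Lemma 6 gives
$$Y\le2A^2B_1\kappa K^2\Gamma=\tilde O(B_1\kappa K^4d^2).$$
By concavity of $x\mapsto x^{2/\bar q}$, the expected sum of $\epsilon$ over regular rounds is at most
$$4Y+\bar\omega+\bar\omega T\Big(\frac{4DY}{\bar\omega NT}\Big)^{2/\bar q}.$$
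By Cauchy–Schwarz and Lemma 6,
$$\mathbb E\sum_t\delta_t\le5B_v\sqrt{2\Lambda\Gamma T}+2\Lambda B_1\kappa K^2\Gamma.$$
Irregular rounds cost at most $4B_1K$ in expectation. Summing (2), we obtain
$$\mathrm{Reg}(T)=\tilde O\left(B_vd\sqrt{\Lambda T}+B_1K^2T\Big(\frac{D\kappa K^2d^2}{NT}\Big)^{2/\bar q}+\Lambda B_1\kappa K^4d^2\right).\tag{3}$$
For the skeleton distribution, $D_0=4d$ and $D^{2/\bar q}\le6(2d)^3$. This proves the theorem. ∎

### C.4 Proof of Theorem 2

Now call a round regular if $\|\bar\theta-\theta^*\|_{\bar W}\le\beta$ and the query lies in $\mathcal B$. Let $\mathbb E_t$ condition on the indicator of the latter event in place of $P$. By Gaussian tails, all rounds are again regular with probability at least $1-2/T$. In a regular round, the query law $\nu$ is the Gaussian conditioned on $\mathcal B$. The proof of (3) applies once we show that $\nu$ is spread.

Use coordinates $\theta=\bar\theta+\beta\bar W^{-1/2}x$, and let $P_k$ be the ball $\|x\|_2\le1+k/(J+1)$. These balls lie in $\mathcal B$ because $\xi\ge2$. On them, the density of $\nu$ is at least $e^{-2}(2\pi)^{-d/2}$.

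Fix $S$ and $x_0\in P_k$, and put $h=1/(2J+2)$. If $q=d$, let $E=\{0\}$. Otherwise let $E$ be a subspace of dimension $d-q$ orthogonal to chosen subgradients of $c_1,\dots,c_{n-1}$ at $x_0$.

At least half of the vectors $y\in E$ with $\|y\|_2\le h$ have nonnegative inner product with a chosen subgradient of $c_n$. They satisfy $f_S(x_0+y)\ge f_S(x_0)$. For each such $y$, at least half of the vectors $y'\in E^\perp$ with $\|y'\|_2\le uh$ have nonnegative inner product with $\nabla f_S(x_0+y)$. For these, Lemma 2 gives
$$f_S(x_0+y+y')\ge f_S(x_0)-u^2\omega(S).$$

All these points lie in $P_{k+1}$, and their volume is at least $h^du^q$ times a positive constant depending only on $d$. So $\nu$ is spread with $D=D_0=C_d(J+1)^d$. Substitute this into (3) with $N=1$. ∎

### C.5 Proof of Theorem 3

Take $D$ from Lemma 3 and put
$$\epsilon_k=\bar\omega\Big(\frac{3D\log T}{Nk}\Big)^{2/\bar q}.$$
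Fix a window of $k$ consecutive rounds with $\epsilon_k\le\bar\omega$. Apply (1) to $(S^*,\theta^*)$ with $u^2=\epsilon_k/\bar\omega$. In a regular round, each query satisfies $f_{S^*}(\theta)\ge f^*-\epsilon_k$ with probability at least $3\log T/(Nk)$. So the probability that the whole window is regular and contains no such query is at most $T^{-3}$.

With probability at least $1-3/T$, all rounds are therefore regular and every such window contains such a query. Assume this event. Its complement costs at most $6B_1K$.

Let round $t$ be the $k_t$-th round of its epoch. If $\epsilon_{k_t}\le\bar\omega$, the selected pair $(\theta,S_t)$ satisfies $f_{S_t}(\theta)\ge\alpha(f^*-\epsilon_{k_t})$. The set $\mathcal B$ is constant during an epoch, so $\theta\in\mathcal B$. Lemma 6 then bounds the regret of the round by
$$2\epsilon_{k_t}+a(S_t)+b(S_t).$$
This bound also holds when $\epsilon_{k_t}>\bar\omega$, because $\bar\omega\ge B_1K$.

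Finally, $\sum_t1/k_t\le(1+\lambda)(1+\log T)$. By concavity, $\sum_tk_t^{-2/\bar q}=\tilde O(T(d/T)^{2/\bar q})$. Lemma 6 and $D^{2/\bar q}=O(d^3)$ complete the proof. ∎

## D Lower Bounds

### D.1 Proof of Lemma 5

For $x\ge0$ we have $e^{-x}/4\le\dot\ell(x)\le e^{-x}$. This gives the bounds on $w$ and $\gamma$. Note that $s>6$.

*The diagonal.* Put $h(x)=\psi_q(x\mathbf 1)$ and $g(x)=\log(\dot\ell(x/2)/\dot\ell(x))$. Then
$$h'(x)=q\dot\ell(x)\big(1-e^{g(x)-g(s)}\big),\qquad g'(x)=\tanh\frac x2-\frac12\tanh\frac x4.$$
We have $g'\ge0$ on $[0,\infty)$ and $g'\ge1/3$ on $[2,\infty)$. So $h$ increases on $[0,s]$ and then decreases to its limit $q$. In particular, $q\le h(s)\le q+w/2$.

For $|x-s|\le1/2$,
$$|h'(x)|\ge e^{-1/2}\gamma\big(1-e^{-|x-s|/3}\big)\ge\gamma|x-s|/8.$$
Integrating and using monotonicity on each side of $s$ gives
$$h(s)-h(x)\ge\frac\gamma{16}\min\{|x-s|,\tfrac12\}^2\qquad(x\ge0).\tag{4}$$

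*General points.* Let $\Delta=\min\{1,\|y-s\mathbf 1\|_\infty\}$. If some $y_j<0$, then $\psi_q(y)\le q-\frac12+w\le h(s)-\frac14$, and we are done. Otherwise
$$h(\bar y)-\psi_q(y)=\sum_j\big[\ell(\bar y)+\dot\ell(\bar y)(y_j-\bar y)-\ell(y_j)\big].$$
Every bracket is nonnegative, because $\ell$ is concave on $[0,\infty)$.

If $|\bar y-s|\ge\Delta/2$, then (4) proves the claim. If not, some $j$ has $|y_j-\bar y|\ge\Delta/2$. On $[s-1,s+1]$ we have $-\ddot\ell(x)=\dot\ell(x)\tanh(x/2)\ge\gamma/3$. The $j$-th bracket grows as $y_j$ moves away from $\bar y$, so it is at least $\frac\gamma6(\Delta/2)^2$. Since $h(\bar y)\le h(s)$, the claim follows. ∎

### D.2 Proof of Theorem 4

**Part (a).** We use only the first $q$ coordinates. Set
$$M=\lceil(2Q)^{1/q}\rceil,\qquad \mathcal Z=\{s(1+k/M):0\le k<M\}^q,\qquad \epsilon=\frac\gamma{64M^2}.$$

For each $z\in\mathcal Z$, create a set $S_z$ of $q+1$ arms:

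- for each $j\in[q]$, an arm of weight 1 with feature $(s/z_j)e_j$;
- one arm of weight $w$ with feature $-\frac1{2q}\sum_j(s/z_j)e_j$.

All features have norm at most 1, and
$$f_{S_z}(\theta)=\psi_q(s\theta_1/z_1,\dots,s\theta_q/z_q).$$
Put $\psi^*=\psi_q(s\mathbf 1)$. Create also a safe action $S_0$ of $q+1$ arms with feature zero, each of weight $2(\psi^*-\epsilon)/(q+1)\le2$. Its reward is $\psi^*-\epsilon$ for every parameter, and its outcomes are fair coins.

Instance $z$ has $\theta^*=z$ and $\mathcal S=\{S_0,S_z\}$. All instances have the same arms, features and weights. We may take $L=2s\sqrt q$ and $\kappa=4e^{2s}$. The oracle returns $S_z$ exactly when $f_{S_z}(\theta)>\psi^*-\epsilon$. By Lemma 5 and $z_j\le2s$, this requires
$$\|\theta-z\|_\infty<2/M.\tag{5}$$
The grid spacing is $s/M>6/M$, so each query satisfies (5) for at most one $z$.

Run the learner against an oracle that always answers $S_0$, with fair coins as feedback. Since $|\mathcal Z|\ge2Q$, there is a $z$ for which, with probability at least $1/2$, no query satisfies (5). On that event, the run coincides with the run on instance $z$, and the learner plays $S_0$ throughout. Each such round loses $\epsilon$, and no round has negative regret. Hence $\mathrm{Reg}(T)\ge\epsilon T/2$. The bounds $M^2\le16Q^{2/q}$ and $\gamma\ge2^{-12}q^{-2}$ give (a).

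**Part (b).** Use the constants $s,\gamma,w$ of $\psi_1$. Take $M=\lceil(2Q)^{1/d}\rceil$, the corresponding grid $\mathcal Z$ in $d$ dimensions, and $\epsilon=\gamma/(64M^2)$.

For each coordinate $j$ and each grid value $x$, create two arms with features $(s/x)e_j$ and $-(s/(2x))e_j$, and weights 1 and $w$. Let $S_z$ contain the pair for $(j,z_j)$ for every $j$. Then
$$f_{S_z}(\theta)=\sum_{j=1}^d\psi_1(s\theta_j/z_j).$$
Let $S_0$ consist of $2d$ equally weighted arms with feature zero and total expected reward $d\psi_1(s)-\epsilon$. Thus $m=2d(M+1)$, $L=2s\sqrt d$ and $\kappa=4e^{2s}=O(1)$.

Each summand is at most $\psi_1(s)$. So $S_z$ beats $S_0$ only if every summand is within $\epsilon$ of its maximum, which again implies (5). The rest of the argument is unchanged. ∎

### D.3 Proof of Theorem 5

Let $\mathcal C$ have $d$ variables. Use the construction of part (b) with $M=2$, so that $\epsilon$ is an absolute constant. Identify $\mathcal Z=\{s,3s/2\}^d$ with the truth assignments, let $\theta^*$ range over $\mathcal Z$, and set
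$$\mathcal S=\{S_0\}\cup\{S_z:\ z\text{ satisfies }\mathcal C\}.$$
The real constants in this description can be computed to any required precision in polynomial time.

By (5), only the grid point $z$ nearest to a query can give an action that beats $S_0$. An exact oracle therefore rounds the query to $z$, evaluates $\mathcal C(z)$, and compares two rewards.

Suppose $z$ satisfies $\mathcal C$, and let $\theta^*=z$. For some $T$ polynomial in $|\mathcal C|$, the assumed regret bound is at most $\epsilon T/2$. The learner then plays an action other than $S_0$ with probability at least $1/2$. Until it does, its feedback consists of fair coins, which can be simulated without knowing $z$.

Run this simulation for $T$ rounds. Accept if the first action other than $S_0$ encodes a satisfying assignment. This procedure accepts satisfiable formulas with probability at least $1/2$ and never accepts unsatisfiable ones. Hence $\mathrm{SAT}\in\mathrm{RP}$. ∎
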